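# When Does Up-Projection Pruning Beat Gate Pruning? Exact Thresholds for SwiGLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A SwiGLU expert can be sparsified by thresholding its gate activations, its up activations, or their product. Zhou et al. (2025) proved that the resulting errors satisfy $\mathcal L_{\rm down}\le\mathcal L_{\rm up}<\mathcal L_{\rm gate}$. Their theorem replaces the SiLU output by a shifted exponential variable and covers retained fractions in $[e^{-4},1/2]$. We remove both restrictions. For the true SiLU of a Gaussian $\mathcal N(-b,\sigma^2)$ with $b\ge0$, let $v$ be the second moment of the gate output. Up pruning wins at every sparsity exactly when $v\ge\sigma^2$, and gate pruning wins at every sparsity exactly when $4v\ge\sigma^2e^{b^2/\sigma^2}$. In the remaining cases the errors cross exactly once if $b\le2$, and they can cross at least three times for large $b$. For the exponential model we determine the ordering for all parameters and sparsities. At the parameters fitted by Zhou et al., their ordering holds for every retained fraction in $[4.2\times10^{-6},1)$.

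## 1 Introduction

Mixture-of-Experts inference on a small GPU is limited by the cost of moving expert weights. Activation sparsity lowers this cost: one branch of a SwiGLU expert (Shazeer, 2020) is computed densely, and its small entries mark the channels whose other weights need not be loaded. The quality of the output depends on which branch makes this choice.

The FloE system (Zhou et al., 2025) uses the up branch and supports this with a theorem. Suppose that the up activations are Gaussian, the gate activations are independent copies of $\mathrm{Exp}(\lambda)-c$, and the down projection is an i.i.d. Gaussian matrix. If $\lambda c\ge2$ and the retained fraction $\eta$ lies in $[e^{-4},1/2]$, then up pruning has smaller mean squared error than gate pruning.

The exponential law is a surrogate. Zhou et al. observe that gate pre-activations look like shifted Gaussians, and they adopt the surrogate because SiLU is hard to invert. This leaves a question open:

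*For the actual SiLU gate, and over the whole range of sparsities, which branch should select the channels?*

In this paper we give necessary and sufficient conditions for each branch to win at all sparsities. When neither does, we prove that there is a unique crossover, for every variance and every pre-activation mean in $[-2,0]$ (Section 3.2). We also solve the surrogate model completely, which contains the theorem of Zhou et al. as a special case (Section 3.3). Both results allow any fixed nonzero down projection and arbitrary dependence among gate coordinates.

## 2 Related Work

**Sparsity in LLMs.** CATS (Lee et al., 2024) selects channels by the gate, while FloE and M-COUNTDOWN (Cheon & Kang, 2025) select them by the up branch. Prox (Liu et al., 2026) approximates the product of the two. Szatkowski et al. (2025) compare these signals experimentally. Yin & Li (2026) find that the up signal is better in frozen models and that sparsity-aware training can reverse this.

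**Error analysis.** TEAL (Liu et al., 2025) computes the error of thresholding a Gaussian vector, and WINA (Chen et al., 2025) analyzes weight-informed selection for linear layers. The closest result to ours, and the only earlier theorem we know that compares the two branches, is that of Zhou et al. We use their losses and their reduction to truncated second moments.

**Stochastic orders.** A normalized truncated second moment is a Lorenz curve, and such moments are established measures of compressibility (Weidmann & Vetterli, 2012). Comparing Lorenz curves through quantile ratios or sign changes of densities is classical (Wilfling, 1996; Shaked & Shanthikumar, 2007), and we use both devices. The additional difficulty here is that a level set of $|\mathrm{SiLU}|$ can have three points.

## 3 Choosing the Pruning Branch

### 3.1 Sparsification Errors

Let $\mathbf a_{\rm down}=\mathbf a_{\rm gate}\odot\mathbf a_{\rm up}$, let $\mathbf W$ be the down projection, and let $\mathtt S$ zero the entries whose magnitude is below a threshold. Each use of $\mathtt S$ has its own threshold, chosen so that an entry is retained with probability $\eta\in(0,1)$. The three errors are
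$$
\begin{aligned}
\mathcal L_{\rm down}&=\mathbb E\|(\mathbf a_{\rm down}-\mathtt S(\mathbf a_{\rm down}))\mathbf W\|_2^2,\\
\mathcal L_{\rm up}&=\mathbb E\|(\mathbf a_{\rm down}-\mathbf a_{\rm gate}\odot\mathtt S(\mathbf a_{\rm up}))\mathbf W\|_2^2,\\
\mathcal L_{\rm gate}&=\mathbb E\|(\mathbf a_{\rm down}-\mathtt S(\mathbf a_{\rm gate})\odot\mathbf a_{\rm up})\mathbf W\|_2^2.
\end{aligned}
$$
We say that *up wins* if $\mathcal L_{\rm up}<\mathcal L_{\rm gate}$, and that *gate wins* if $\mathcal L_{\rm gate}<\mathcal L_{\rm up}$. In every case below, $\mathcal L_{\rm down}$ is strictly the smallest of the three.

### 3.2 The True SiLU Gate

**Question 1.** *Does the advantage of the up branch survive without the exponential surrogate?*

**Theorem 3.1 (informal).** *Let the gate be the SiLU of $\mathcal N(-b,\sigma^2)$, with $b\ge0$ and second moment $v$. Up wins at all sparsities if and only if $v\ge\sigma^2$. Gate wins at all sparsities if and only if $4v\ge\sigma^2e^{b^2/\sigma^2}$. Otherwise, provided $b\le2$, up wins below a unique critical sparsity and gate wins above it.*

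When $b=0$, gate wins at every sparsity and every variance. In this family, the advantage of the up branch therefore requires a negative pre-activation mean.

### 3.3 The Exponential Gate

**Question 2.** *What are the exact limits of the ordering in the surrogate model?*

**Theorem 3.2 (informal).** *Let $p=\lambda c$. There is a constant $p_0\approx0.92$ such that gate always wins when $p\le p_0$. When $p>p_0$, up wins exactly for $\eta>\eta_*(p)$, where*
$$\eta_*(p)\sim\sqrt{2\pi}\,p\,e^{-2p(p-1)-5/2}\qquad(p\to\infty).$$

Appendix A gives the formal statements and proofs.

## 4 Evaluation of the Thresholds

The entries below follow from Theorem A.2, Theorem A.1 and Proposition B.1. The first row uses the fitted parameters of Zhou et al., for which their theorem covers $e^{-4}\le\eta\le1/2$.

| Gate law | Up wins for | Gate wins for |
|---|---|---|
| Exponential, $\lambda=11$, $c=0.28$ | $\eta\ge4.2\times10^{-6}$ | $\eta\le3.6\times10^{-7}$ |
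| SiLU, $1\le b\le2$, $\sigma\le0.6$ | $\eta\ge0.01$ | small $\eta$, if $v<\sigma^2$ |
| SiLU, $b=\sigma=1$ | $\eta$ near $1$ | $\eta\le0.022$ |
| SiLU, $b=0$, any $\sigma$ | no $\eta$ | all $\eta$ |

Since $e^{-4}<0.022$, the third row shows that a true SiLU gate with negative mean can reverse the ordering inside $[e^{-4},1/2]$.

## 5 Conclusion

We have characterized when each pruning branch dominates for SiLU gates with nonpositive Gaussian mean, and we have solved the exponential model at every sparsity. Like the original theorem, our results assume Gaussian up activations that are independent of the gate. Some upper bound on $b$ is necessary for the crossover to be unique (Appendix C), but we do not claim that $2$ is the best one.

## A Theoretical Analysis

### A.1 Preliminary

Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, tail $\bar\Phi=1-\Phi$ and hazard rate $h=\phi/\bar\Phi$. Direct calculation gives
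$$h'(x)=h(x)(h(x)-x),\qquad \mathbb E[Z\mid Z>x]=h(x),\qquad \mathbb E[Z^2\mid Z>x]=1+xh(x).$$
In particular, $h(0)=\sqrt{2/\pi}$ and $h'(0)=2/\pi$. We use three classical facts.

- The function $h$ is convex on $\mathbb R$, and $0<h'<1$ (Sampford, 1953).
- For $x>0$ we have $0<x(h(x)-x)<1$ (Gordon, 1941), and this quantity tends to $1$ as $x\to\infty$.
- A convolution of log-concave functions is log-concave (Prékopa, 1973).

**Standing assumptions.** The objects $\mathbf a_{\rm up}$, $\mathbf a_{\rm gate}$ and $\mathbf W$ are independent, and $0<\mathbb E\|\mathbf W\|_F^2<\infty$. The coordinates of $\mathbf a_{\rm up}$ are i.i.d. $\mathcal N(0,\sigma_{\rm up}^2)$. The coordinates of $\mathbf a_{\rm gate}$ all have the law of a variable $G$, and they may be dependent.

Put $v=\mathbb EG^2$ and $F(t)=\mathbb P(|G|\le t)$. In both of our models, $F$ is continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. We link the sparsity $s$, the gate threshold $t$ and the Gaussian threshold $z=z(t)$ by
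$$s=1-\eta=F(t)=\mathbb P(|Z|\le z).$$
Thus $z(|G|)$ has the law of $|Z|$. Finally, let $R(s)=\mathcal L_{\rm gate}/\mathcal L_{\rm up}$.

### A.2 Main Theorems

**Theorem A.1.** *Let $G=\mathrm{SiLU}(X)$ with $X\sim\mathcal N(-b,\sigma^2)$, $b\ge0$ and $\sigma>0$. Then $\mathcal L_{\rm down}<\min(\mathcal L_{\rm up},\mathcal L_{\rm gate})$ for all $\eta\in(0,1)$, and*
$$R(0+)=R_0:=\frac{\sigma^2e^{b^2/\sigma^2}}{4v}.$$

1. *Up wins for all $\eta\in(0,1)$ if and only if $v\ge\sigma^2$.*
2. *Gate wins for all $\eta\in(0,1)$ if and only if $R_0\le1$. This holds whenever $b=0$.*
3. *If $v<\sigma^2$ and $R_0>1$, then up wins for $\eta$ near $1$ and gate wins for $\eta$ near $0$. If also $b\le2$, there is $\eta_*\in(0,1)$ such that up wins for all $\eta>\eta_*$ and gate wins for all $\eta<\eta_*$.*

*If $b\le2$ or $v\ge\sigma^2$, then $R$ is strictly decreasing on the interval where $R>1$.*

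**Theorem A.2.** *Let $G\sim\mathrm{Exp}(\lambda)-c$ and $p=\lambda c>0$. Let $p_0\in(0.92,0.93)$ be the unique solution of $e^{2p}=2\pi((p-1)^2+1)$. Then $\mathcal L_{\rm down}<\min(\mathcal L_{\rm up},\mathcal L_{\rm gate})$ for all $\eta\in(0,1)$.*

1. *If $p\le p_0$, gate wins for all $\eta\in(0,1)$.*
2. *If $p>p_0$, there is $\eta_*(p)\in(0,1)$ such that up wins for $\eta>\eta_*(p)$ and gate wins for $\eta<\eta_*(p)$. On $(0,1-\eta_*(p))$, the ratio $R$ decreases strictly from $e^{2p}/[2\pi((p-1)^2+1)]$ to $1$.*
3. *For $p\ge2$,*
$$e^{-2}<\eta_*(p)\,e^{2p(p-1)}<p/2 .$$
*As $p\to\infty$, we have $\eta_*(p)\sim\sqrt{2\pi}\,p\,e^{-2p(p-1)-5/2}$.*

**Remark A.3.** For $p\ge2$ we have $(p/2)e^{-2p(p-1)}\le e^{-4}$. Hence Theorem A.2 implies the ordering of Zhou et al.

Both proofs rest on three conditions at a threshold $t$, with $z=z(t)$:
$$\mathbb E[G^2/t^2\mid |G|\le t]>\mathbb E[Z^2/z^2\mid |Z|\le z],\tag{H}$$
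$$\mathbb E[G^2/t^2\mid |G|>t]>\mathbb E[Z^2/z^2\mid |Z|>z],\tag{T}$$
$$z\sqrt v>t.\tag{Q}$$
They compare heads, tails and quantiles, respectively. Call $G$ *regular* if every $t>0$ satisfies at least one of them. Lemma A.5 shows that regularity permits at most one crossover.

*Proof of Theorem A.1.* Lemma A.4 gives the claim on $\mathcal L_{\rm down}$. Lemmas A.10 and A.11 give
$$\lim_{t\to0}\frac{z\sqrt v}{t}=R_0^{-1/2},\qquad\lim_{t\to\infty}\frac{z\sqrt v}{t}=\frac{\sqrt v}{\sigma}.$$
By Lemma A.5(a), $R(0+)=R_0$, and $R<1$ near $s=1$ if $v<\sigma^2$. This proves necessity in parts 1 and 2, and the first claim of part 3.

If $b\le2$ or $v\ge\sigma^2$, then $G$ is regular by Lemmas A.10–A.12. Lemma A.5(b) gives the rest of part 3 and the monotonicity of $R$.

If $v\ge\sigma^2$, then (Q) holds for large $t$ by Lemma A.10. So $R>1$ near $s=1$, and by regularity $R>1$ everywhere.

Now suppose $R_0\le1$. Inequality (4) gives (Q) at every threshold not covered by Lemma A.10, so $G$ is regular. It remains to show that $R<1$ near $s=0$. If $b>0$, then (4) applies to all small $t$, and Lemma A.5(a) gives the claim. If $b=0$, then $G=X/2+(X/2)\tanh(X/2)$ is a sum of two orthogonal terms. Hence $v>\sigma^2/4$ and $R_0<1$. ∎

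*Proof of Theorem A.2.* Lemma A.4 again handles $\mathcal L_{\rm down}$. Scaling $G$ does not change $R$, so take $\lambda=1$ and $c=p$. Then $v=(p-1)^2+1$, and $|G|$ has density
$$f(u)=2e^{-p}\cosh u\quad(u<p),\qquad f(u)=e^{-p-u}\quad(u>p).\tag{1}$$
By Lemma A.6, $G$ is regular.

As $t\to0$ we have $z/t\to\sqrt{2\pi}e^{-p}$, so $R(0+)=e^{2p}/(2\pi v)$. The logarithmic derivative of this expression in $p$ is $2-2(p-1)/v\ge1$. The expression is below $1$ at $p=0.92$ and above $1$ at $p=0.93$.

If $p\le p_0$ and $t<p$, then $z>\sqrt{\pi/2}\,F(t)\ge\sqrt{2\pi}e^{-p}t\ge t/\sqrt v$. Lemma A.5 gives part 1.

If $p>p_0$, then $R(0+)>1$. Also $z=O(\sqrt t)$ as $t\to\infty$, so $R<1$ near $s=1$. Lemma A.5 gives part 2. Part 3 is Lemma A.7. ∎

### A.3 Technical Proof

Define
$$\ell_G(s)=\mathbb E[G^2;|G|\le t]/v,\qquad\ell_Z(s)=\mathbb E[Z^2;|Z|\le z].$$

**Lemma A.4.** *We have $R=\ell_G/\ell_Z$ and $\mathcal L_{\rm down}<\min(\mathcal L_{\rm up},\mathcal L_{\rm gate})$. In particular,*
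$$R-1\ \text{ has the sign of }\ v(1+zh(z))-\mathbb E[G^2\mid |G|>t].\tag{2}$$

*Proof.* Write $G_i$ and $U_i$ for the gate and up coordinates. Under each rule the removed vector has entries $e_i=G_iU_i\mathbf 1_{D_i}$, where the event $D_i$ depends only on $|G_i|$ and $|U_i|$. Changing the sign of $U_i$ preserves the joint law and changes only the sign of $e_i$. So $\mathbb Ee_ie_j=0$ for $i\ne j$, and the loss equals $\mathbb E\|\mathbf W\|_F^2\,\mathbb Ee_1^2$. Independence of $G_1$ and $U_1$ gives $R=\ell_G/\ell_Z$. Comparing $1-\ell_G$ with $1-\ell_Z$ gives (2).

Let $D=\{|G_1U_1|<\tau\}$ be the removal event of the down rule, and let $D'$ be that of either other rule. Since $\mathbb P(D)=\mathbb P(D')$,
$$\mathbb E[G_1^2U_1^2(\mathbf 1_{D'}-\mathbf 1_D)]=\mathbb E\big[\,|G_1^2U_1^2-\tau^2|\,;\,D\triangle D'\big].$$
This is positive. Indeed, with positive probability the factor tested by $D'$ exceeds its threshold while the other factor is small enough for $D$ to occur. ∎

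**Lemma A.5.**

*(a) If $z\sqrt v-t$ has a constant nonzero sign for small $t$, then $R-1$ has the opposite sign near $s=0$. If it has a constant nonzero sign for large $t$, then $R-1$ has the same sign near $s=1$. If $z/t\to\gamma>0$ as $t\to0$, then $R(0+)=1/(v\gamma^2)$.*

*(b) If $G$ is regular, there is $s_*\in[0,1]$ such that $R>1$ and $R'<0$ on $(0,s_*)$, while $R<1$ on $(s_*,1)$.*

*Proof.* We have $\ell_G'=t^2/v$ and $\ell_Z'=z^2$. Both curves equal $0$ at $s=0$ and $1$ at $s=1$. Integrating from either endpoint gives (a).

For (b), note that $R'<0$ is equivalent to $t^2/(vz^2)<R$, which is exactly (H). Suppose $R(s)\ge1$. Under (T),
$$\frac{t^2}{vz^2}<\frac{1-\ell_G}{1-\ell_Z}\le1\le R,$$
and under (Q), $t^2/(vz^2)<1\le R$. Hence $R'<0$ wherever $R\ge1$.

If $R(s_0)\ge1$, it follows that $R>1$ just to the left of $s_0$. A largest $s_1\in(0,s_0)$ with $R(s_1)=1$ would have $R'(s_1)\ge0$, which is impossible. So $R>1$ on $(0,s_0)$, and (b) follows. ∎

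The next two lemmas treat the exponential gate, with $\lambda=1$.

**Lemma A.6.** *The variable $G\sim\mathrm{Exp}(1)-p$ is regular.*

*Proof.* Fix $t$, put $\gamma=z(t)/t$, and let $\Delta(u)=F(u)-\mathbb P(|Z|\le\gamma u)$. Then $\Delta(0)=\Delta(t)=\Delta(\infty)=0$.

By (1), $\log[f(u)/(2\gamma\phi(\gamma u))]$ is strictly increasing on $(0,p)$ and strictly convex on $(p,\infty)$. So the successive signs of $\Delta'$ form a subsequence of $(-,+,-,+)$. On at least one of $(0,t)$ and $(t,\infty)$, the function $\Delta$ therefore first decreases and then increases.

On that interval $\Delta<0$, which means $z(u)/z(t)<u/t$. Since $z(|G|)$ has the law of $|Z|$, this gives (H) or (T). ∎

**Lemma A.7.** *The bounds and the asymptotic formula in part 3 of Theorem A.2 hold.*

*Proof.* Let $p\ge2$ and $\eta=e^{-L}$ with $L\ge2p$. Then $t=L-p\ge p$, and
$$\mathbb E[G^2\mid|G|>t]=(t+1)^2+1=L(L-2p+2)+v.$$
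From $\eta=2\phi(z)/h(z)$ we get
$$\varepsilon:=2L-zh(z)=\log\big(\pi h(z)^2/2\big)-z(h(z)-z).$$
Put $L_1=2v+2p-2=2p(p-1)+2$. By (2),
$$R-1\ \text{ has the sign of }\ (L/v)(L_1-L)-\varepsilon.\tag{3}$$

At $L=L_1\ge6$ we have $z>2$, so $\varepsilon>\log(2\pi)-1>0$. Gate wins there, which gives the lower bound.

Next take $L=L_1-2-\log(p/2)$. Then $L-2v=2(p-2)-\log(p/2)\ge0$ and $v\ge p$, so (3) applies. Its first term is at least $\log(e^4p^2/4)$. Jensen's inequality gives
$$e^{h(z)^2}\le\mathbb E[e^{h(z)Z}\mid Z>z]\le(2/\eta)e^{h(z)^2/2}.$$
Thus $h(z)^2\le2L+2\log2\le4p^2$, and $\varepsilon<\log(2\pi p^2)<\log(e^4p^2/4)$. Up wins there, which gives the upper bound.

At the crossover we now know that $L=2p^2+O(p)$. Hence $h(z)^2\sim2L\sim4p^2$, so $\varepsilon=\log(2\pi p^2)-1+o(1)$. Also $v/L=1/2+O(1/p)$. Setting the expression in (3) to zero gives $L_1-L=\log(\sqrt{2\pi}\,p)-1/2+o(1)$. ∎

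We turn to the SiLU gate. Write
$$\psi(x)=\frac{x}{1+e^{-x}},\qquad g(y)=-\psi(-y)=\frac{y}{1+e^y},\qquad k(y)=-\frac{g'(y)}{g(y)}=\frac1{1+e^{-y}}-\frac1y .$$
On $(0,\infty)$ the function $k$ is increasing, concave and less than $1$. Its zero $y_*$ lies in $(1.27,1.28)$. So $g$ rises to its maximum $c_*=g(y_*)=y_*-1$ and then decreases to $0$. For $x\ge0$ we have $x-0.28\le x-g(x)=\psi(x)\le x$.

For $0<t<c_*$, define $x_+>0$ and $0<y_0<y_*<y_1$ by $\psi(x_+)=g(y_0)=g(y_1)=t$. Then
$$\{|\psi|\le t\}=(-\infty,-y_1]\cup I_t,\qquad I_t=[-y_0,x_+]=[-d-r,\,-d+r],$$
where $d=(y_0-x_+)/2$ and $r=(y_0+x_+)/2$.

**Lemma A.8.**

*(a) The functions $d$ and $r/t$ increase with $t$, and $0<d<\min(1,r)$. As $t\to0$, we have $d\to0$ and $r/t\to2$.*

*(b) For fixed $d\in(0,1)$, the ratio $[\psi(-d+u)-\psi(-d-u)]/u$ increases with $u>0$.*

*Proof.* Write $\psi(x)=x/2+\chi(x)$ and $g(y)=y/2-\chi(y)$, where $\chi(x)=(x/2)\tanh(x/2)$. Since $\chi'>0$ on $(0,\infty)$, we have $\psi'(x_+)>1/2>g'(y_0)>0$. Hence $y_0'(t)>2>x_+'(t)>0$. Part (a) follows from this, from $y_0<y_*$, and from the identity $2r/t=2+e^{y_0}+e^{-x_+}$.

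The partial fraction expansion of $\tanh$ gives $\chi(x)=\sum_\omega2x^2/(x^2+\omega^2)$, summed over $\omega=\pi,3\pi,5\pi,\dots$. So the ratio in (b) equals
$$1-\sum_\omega\frac{8\omega^2d}{u^4+2u^2(\omega^2-d^2)+(\omega^2+d^2)^2}.$$
Every denominator increases with $u$, because $d<\pi$. ∎

For $m\ge0$ and $w>0$, define $\zeta_m(w)$ by $\mathbb P(|Z|\le\zeta_m(w))=\mathbb P(|Z+m|\le w)$.

**Lemma A.9.**

*(a) We have $0<\partial_w\zeta_m\le1$, $\partial_m\zeta_m\le0$ and $\zeta_m(w)\ge w-m\tanh(mw)$.*

*(b) The ratio $\zeta_m(w)/w$ is nondecreasing in $w$.*

*Proof.* By definition, $2\bar\Phi(\zeta_m)=\bar\Phi(w-m)+\bar\Phi(w+m)$. The function $J=\phi\circ\bar\Phi^{-1}$ is concave, since $J''=-1/J$. Therefore
$$\partial_w\zeta_m=\frac{\phi(w-m)+\phi(w+m)}{2\phi(\zeta_m)}\le1,\qquad\partial_m\zeta_m=-\tanh(mw)\,\partial_w\zeta_m.$$
Integrating in $m$ from $\zeta_0(w)=w$ proves (a).

For (b) we may assume $m>0$. Put $\gamma=\zeta_m(w)/w$ and $\Delta(u)=\mathbb P(|Z+m|\le u)-\mathbb P(|Z|\le\gamma u)$. Up to a constant, the logarithm of the ratio of the two densities is $\log\cosh(mu)-(1-\gamma^2)u^2/2$. This is strictly concave as a function of $u^2$, so the signs of $\Delta'$ form a subsequence of $(-,+,-)$.

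We have $\Delta(0)=\Delta(w)=\Delta(\infty)=0$. Since $\Delta$ is positive on a final decreasing piece, $w$ comes before any such piece. Thus $\Delta\le0$ on $(0,w)$, that is, $\zeta_m(u)\le\gamma u$ there. ∎

From now on $G=\psi(X)$, and $Y=-X\sim\mathcal N(b,\sigma^2)$.

**Lemma A.10.** *Condition (T) holds if $t\ge c_*$, and also if $t<c_*$ and $d>b$. Moreover, $z>t/\sigma$ for $t\ge c_*$, and $z/t\to1/\sigma$ as $t\to\infty$.*

*Proof.* **Case 1: $t\ge c_*$.** Let $\psi(x)=t$ and $w=(x+b)/\sigma$. Then $2\bar\Phi(z)=\bar\Phi(w)$, so $z>w>t/\sigma$. Differentiating gives $dz/dw=h(w)/h(z)<1<z/w$, so $z/w$ decreases with $t$. The ratio $w/t=(1+e^{-x}+b/t)/\sigma$ also decreases. Hence $z(u)/z(t)<u/t$ for $u>t$, which gives (T). The limit follows from $0<z-w\le(\log2)/h(w)$.

**Case 2: $t<c_*$ and $d>b$.** Put
$$V=\frac{X+d}{\sigma},\qquad m=\frac{d-b}\sigma,\qquad w=\frac r\sigma,\qquad\delta=\frac dr.$$
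Then $V\sim\mathcal N(m,1)$, $0<m\le\delta w$ and $\delta<1$.

Condition on $|V|=\theta w$, where $\theta>1$. Then $X=-d\pm\theta r$ with probabilities $(1\pm\tau)/2$, where $\tau=\tanh(m\theta w)$. Let $P_\pm=|\psi(-d\pm\theta r)|/t$. Lemma A.8(b) gives $P_++P_-\ge2\theta$. Since $\psi(x)/x$ is strictly increasing,
$$P_+>\frac{\theta r-d}{r-d}=1+\frac{\theta-1}{1-\delta}.$$
Using these bounds and then the convexity of $1/x$, we obtain
$$
\begin{aligned}
\mathbb E\big[|G|/t\ \big|\ |V|=\theta w\big]&=(1-\tau)\frac{P_++P_-}2+\tau P_+\\
&>1+(\theta-1)\Big(1-\tau+\frac\tau{1-\delta}\Big)\ \ge\ 1+\frac{\theta-1}{1-\delta\tau}.
\end{aligned}
$$
By Lemma A.9(a), $\zeta_m(w)\ge w(1-\delta\tau)$ and $\zeta_m(\theta w)\le\zeta_m(w)+(\theta-1)w$. So the last expression is at least $\zeta_m(\theta w)/\zeta_m(w)$.

The variable $\zeta_m(|V|)$ has the law of $|Z|$. Also $z\ge\zeta_m(w)$, because $|V|\le w$ implies $|G|\le t$. Conditional Jensen's inequality now gives
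$$\mathbb E\Big(\frac{G^2}{t^2}-1\Big)_+\ge\mathbb E\Big[\frac{G^2}{t^2}-1;|V|>w\Big]>\mathbb E\Big(\frac{Z^2}{\zeta_m(w)^2}-1\Big)_+\ge\mathbb E\Big(\frac{Z^2}{z^2}-1\Big)_+ .$$
Dividing by $\eta$ gives (T). ∎

Put $\gamma_0=(2/\sigma)e^{-b^2/(2\sigma^2)}$, so that $\gamma_0\sqrt v=R_0^{-1/2}$. For $y\ge y_*$, let $M(y)=\mathbb P(Y>y)/g(y)$.

**Lemma A.11.** *We have $z/t\to\gamma_0$ as $t\to0$. If $t<c_*$ and $d\le b$, then*
$$z/t\ge\gamma_0+\sqrt{\pi/2}\,M(y_1),\tag{4}$$
*and (H) holds provided that*
$$\mathbb E[g(Y)^2\mid Y>y_1]\ge g(y_1)^2/3.\tag{5}$$

*Proof.* Define $\xi(u)$ by $\mathbb P(|Z|\le\xi(u))=\mathbb P(X\in I_u)$. Lemma A.8(a) gives $\mathbb P(X\in I_u)\sim4u\phi(b/\sigma)/\sigma$ as $u\to0$, so $\xi(u)/u\to\gamma_0$. Since $F(t)=\mathbb P(X\in I_t)+tM(y_1)$ and $M(\infty)=0$, the ratio $z/t$ has the same limit.

Suppose $d(t)\le b$. For $u\le t$ we have $\xi(u)=\zeta_m(w)$, where $m=(b-d(u))/\sigma\ge0$ decreases with $u$ and $w=r(u)/\sigma$ increases. By Lemmas A.8(a) and A.9,
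$$\frac{\xi(u)}u=\frac{\zeta_m(w)}w\cdot\frac{r(u)}{\sigma u}$$
is nondecreasing on $(0,t]$. Thus $\xi(t)\ge\gamma_0t$. The density of $|Z|$ is at most $\sqrt{2/\pi}$, so $z-\xi(t)\ge\sqrt{\pi/2}\,tM(y_1)$. This proves (4).

Let $\alpha(x)=\mathbb E[Z^2/x^2\mid|Z|\le x]$. This is the second moment of the density proportional to $e^{-x^2u^2/2}$ on $[0,1]$, so it decreases strictly from $1/3$.

Given $X\in I_t$, the variable $\xi(|G|)$ has the law of $|Z|$ given $|Z|\le\xi(t)$, and $|G|/t\ge\xi(|G|)/\xi(t)$. Hence
$$\mathbb E[G^2/t^2\mid X\in I_t]\ge\alpha(\xi(t))>\alpha(z).$$
Under (5), the conditional mean of $G^2/t^2$ on the remaining part of $\{|G|\le t\}$ is at least $1/3>\alpha(z)$. Averaging the two parts gives (H). ∎

**Lemma A.12.** *Let $t<c_*$ and $d\le b$. If $b\le2$ or $v\ge\sigma^2$, then (5) or (Q) holds.*

*Proof.* Let $\rho(y)=h((y-b)/\sigma)/\sigma$ be the hazard rate of $Y$. Then $(\log M)'=k-\rho$, which is concave.

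Suppose $M$ is nonincreasing on $[y_1,\infty)$. Then $\mathbb P(g(Y)\le xg(y_1)\mid Y>y_1)\le x$ for $x\in(0,1)$, and comparison with a uniform variable gives (5). We use this observation in each case below.

**Case 1: $b\le2$ and $\sigma\le1.8$.** The tangents to $k$ at $2.75$ and at $2$ give
$$k(y)\le0.435+0.19(y-2)\quad(y\ge2),\qquad k(y)\le0.381-0.35(2-y)\quad(y\le2).\tag{6}$$
The tangent to $h$ at $0$ gives
$$\rho(y)\ge\frac{\sqrt{2/\pi}}\sigma+\frac{2(y-2)}{\pi\sigma^2}.\tag{7}$$
For $y\ge2$, this is at least $0.443+0.196(y-2)>k(y)$.

For $y_*\le y\le2$, the right side of (7) is concave in $1/\sigma$. At $\sigma=0.8$ it is at least $0.997-0.995(2-y)$, and at $\sigma=1.8$ it is at least $0.443-0.197(2-y)$. Both exceed the bound in (6), since $2-y<0.73$.

So $M$ is nonincreasing on $[y_*,\infty)$ when $0.8\le\sigma\le1.8$, and on $[2,\infty)$ when $\sigma<0.8$.

It remains to treat $\sigma<0.8$ and $y_1<2$. Here $Y$ given $Y>y_1$ is stochastically smaller than $Y$ given $Y>2$, which is stochastically smaller than $2+0.8|Z|$. By (6), $g(2+u)^2\ge g(2)^2e^{-0.87u-0.19u^2}$ for $u\ge0$. Jensen's inequality gives
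$$\mathbb E[g(Y)^2\mid Y>y_1]\ge g(2)^2e^{-0.68}>0.028>c_*^2/3,$$
so (5) holds.

**Case 2: $b\le2$ and $\sigma>1.8$.** We first show that
$$\sqrt v\,\big(\gamma_0+\sqrt{\pi/2}\,M(y)\big)>1\qquad(y_*\le y\le4).\tag{8}$$
Let $\mu(x)=\mathbb E(Z-x)_+^2=(1+x^2)\bar\Phi(x)-x\phi(x)$. Since $v\ge\mathbb E(X-0.28)_+^2$, the left side of (8) is at least
$$\sqrt{\mu\Big(\frac{b+0.28}\sigma\Big)}\left(2e^{-b^2/(2\sigma^2)}+\sqrt{\frac\pi2}\,\frac{\sigma\bar\Phi((y-b)/\sigma)}{g(y)}\right).$$
This increases with $\sigma$. For the last term, note that $\partial_\sigma[\sigma\bar\Phi(u/\sigma)]=\bar\Phi(x)+x\phi(x)>0$, where $x=u/\sigma$. So we may take $\sigma=1.8$. By Case 1 the expression is then nonincreasing in $y$, so we may take $y=4$.

Write the resulting two summands as $A(b)+B(b)$. Both are log-concave in $b$, because $\mu$ and $\bar\Phi$ are convolutions of log-concave functions. Using $1.8\sqrt{\pi/2}/g(4)>31.35$, we get the following lower bounds.

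| $b$ | $\mu((b+0.28)/1.8)$ | $\bar\Phi((4-b)/1.8)$ | $A(b)$ | $B(b)$ |
|---|---|---|---|---|
| 0 | 0.387 | 0.0131 | 1.24 | 0.25 |
| 1 | 0.138 | 0.0477 | 0.635 | 0.555 |
| 2 | 0.0407 | 0.133 | 0.21 | 0.84 |

Thus $4AB>1$ at $b=0,1$, and $\frac{256}{27}AB^3>1$ at $b=1,2$. By log-concavity, these inequalities hold throughout $[0,1]$ and $[1,2]$, respectively. The AM–GM inequalities $(A+B)^2\ge4AB$ and $(A+B)^4\ge\frac{256}{27}AB^3$ now prove (8).

If $y_1\le4$, then (4) and (8) give (Q). Let $y_1>4$.

- Suppose $\rho(4)<k(4)$. By concavity of $k-\rho$, the function $M$ first increases and then decreases on $[4,\infty)$. Either $M(y_1)\ge M(4)$, and (4) and (8) give (Q), or $M$ is nonincreasing on $[y_1,\infty)$, which gives (5).
- Suppose $\rho(4)\ge k(4)>0.73$. The inequality $h'<1$ at $(4-b)/\sigma$ gives $\sigma^2\rho(4)^2<1+4\rho(4)$, so $\sigma^2<7.4$. Hence $\rho'(4)\ge2/(\pi\sigma^2)>0.086$, while $k'(4)<0.081$. By concavity, $k-\rho\le0$ on $[4,\infty)$, which gives (5).

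**Case 3: $b>2$ and $v\ge\sigma^2$.** We have $\sigma^2\le v\le c_*^2+\sigma^2\mu(b/\sigma)$. Using $\mu(0)=1/2$ gives $\sigma<0.4$. Then $\mu(b/\sigma)\le\mu(5)<0.01$, which gives $\sigma<0.3$.

- If $y_1\ge b$, then $\rho\ge h(0)/0.3>1>k$ on $[y_1,\infty)$, so (5) holds.
- If $b-0.28\le y_1<b$, then $Y-y_1$ given $Y>y_1$ is stochastically smaller than $0.28+0.3|Z|$. Since $k<1$, Jensen's inequality bounds the left side of (5) below by $g(y_1)^2e^{-1.04}>g(y_1)^2/3$.
- If $y_1<b-0.28$, then $2\bar\Phi(z)=\eta\le\mathbb P(Y<y_1)=\bar\Phi((b-y_1)/\sigma)$. So $z\sqrt v\ge z\sigma>0.28>t$, which is (Q). ∎

## B Explicit Ranges for SiLU Gates

Among events of probability $\eta$, the event $\{|G|>t\}$ carries the largest part of $\mathbb EG^2$. For any event $D$ of probability $\eta$ and any $\kappa\ge0$, we therefore have
$$\mathbb E[G^2;D]\le\mathbb E[G^2;|G|>t]\le\eta\kappa^2+\mathbb E(G^2-\kappa^2)_+.\tag{9}$$

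**Proposition B.1.** *If $1\le b\le2$ and $\sigma\le0.6$, then up wins for all $\eta\in[0.01,1)$. If $b=\sigma=1$, then gate wins for all $\eta\le0.022$, and up wins for $\eta$ near $1$.*

*Proof.* By Theorem A.1, each explicit range follows from the comparison at a single value of $\eta$.

For the first claim, take $\eta=0.01$. We have $g\ge0.188$ on $[0.5,2.5]$ and $g\ge0.238$ on $[1,2]$. The variable $Y$ lies in these intervals with probabilities at least $\Phi(5/6)-\Phi(-5/2)>0.79$ and $\Phi(5/3)-1/2>0.45$, respectively. So
$$v\ge0.188^2(0.79)+(0.238^2-0.188^2)(0.45)>0.0375.$$
Since $\eta(1+zh(z))>0.084$, it follows that $v\eta(1+zh(z))>0.0031$.

Next, $\psi(0.45)<0.28$, and for $x>0$,
$$\psi'(x)=1+g(x)k(x)\le1+\frac{x-1}{1+e^x}\le1+e^{-2}<1.14 .$$
Also $\mathbb P(X>0.45)\le\bar\Phi(1.45/0.6)<0.008$. Beyond $0.45$, the hazard rate of $X$ is at least $h(2.4)/0.6>4.5$. So (9), with $\kappa=0.28$, gives
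$$\mathbb E[G^2;|G|>t]\le0.01(0.28)^2+0.008\Big(\frac{2(0.28)(1.14)}{4.5}+\frac{2(1.14)^2}{4.5^2}\Big)<0.003 .$$
By (2), up wins.

For $b=\sigma=1$, we have $v\le0.28^2+\mu(1)<0.154$, so $R_0>1$. Take $D=\{X>1\}$ and $\eta=\bar\Phi(2)>0.022$. Then $z<2.28$, so $v(1+zh(z))<v(z^2+2)<1.11$. On the other hand, $\mathbb E[G^2\mid D]\ge(h(2)-1.28)^2>1.19$. By (2) and (9), gate wins. ∎

## C Multiple Crossovers for Large Shifts

**Proposition C.1.** *For all sufficiently large $b$, the SiLU gate with $\sigma=bg(b)/c_*$ has at least three crossovers.*

*Proof.* As $b\to\infty$, $\sigma$ decays exponentially. We have $g(b+u)/g(b)=(1+u/b)e^{\vartheta}$ for some $|\vartheta|\le|u|$. Hence
$$v=g(b)^2(1+O(\sigma))=(c_*\sigma/b)^2(1+O(\sigma)).$$
So $v<\sigma^2$ and $R_0>1$. By Theorem A.1, up wins near $\eta=1$ and gate wins near $\eta=0$.

Fix $x\in\mathbb R$ and let $\eta_x=\mathbb P(X>x)$. At this retained fraction, $z=(b+x)/\sigma+o(1)$, so
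$$v(1+zh(z))=c_*^2(1+x/b)^2+O(\sigma).\tag{10}$$
Given $X>x$, the overshoot $X-x$ is stochastically smaller than an exponential variable of mean $\sigma^2/(b+x)$.

Take $x=-y_*$. The lower bound in (9) gives $\mathbb E[G^2\mid|G|>t]\ge c_*^2-O(\sigma)$. Since $\sigma=o(1/b)$, this exceeds (10), so gate wins.

Take $x=1/4<c_*$. The upper bound in (9), with $\kappa=c_*$, gives
$$\mathbb E[G^2\mid|G|>t]\le c_*^2+\mathbb E[X^2-1/16\mid X>1/4]=c_*^2+O(\sigma).$$
This is smaller than (10), so up wins.

Since $\eta_{1/4}<\eta_{-y_*}$, the winner is successively up, gate, up and gate as $\eta$ decreases from $1$ to $0$. ∎
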